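# Spectral Equivalence and Domain Decomposition for Nonlocal Problems with Broken Bonds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peridynamics models fracture by deleting bonds, which removes the lower bound on the kernel that the analysis of nonlocal preconditioners has relied on. We develop a theory that does not need this bound. We consider nonlocal diffusion and linear bond-based peridynamics in dimension $d\ge2$, with an integrable kernel of horizon $\delta$ and discontinuous finite elements of diameter at most $\delta$. The broken bonds are arbitrary, except that points in elements of volume much smaller than $\delta^d$ must keep a fixed fraction of their bonds. The estimates depend on the damage only through a crack area measure $\mathcal G$, of total mass $A$.

We first prove that the Schur complements of the damaged and intact bodies on any interface $\Gamma$ are spectrally equivalent, apart from $O\big(\int(\delta+\operatorname{dist}(x,\Gamma))^{1-d}\,d\mathcal G\big)$ eigenvalues, and that this weight is sharp. For nonsingular systems, we then construct a two-level Schwarz method with generous overlap and uniformly bounded condition number. In three dimensions, with subdomain size $H\ge20\delta$, its coarse space has dimension $O(H^{-3}+A/(\delta H))$, and the second term is optimal in the worst case. Finally, we construct a multilevel method with condition number $O(\log(1/\delta))$. When the elements have volume comparable to $\delta^d$, it solves a system with $N$ unknowns to fixed accuracy in $O(N\log^3N)$ operations, provided that $A$ is bounded ($d=2$) or that the crack area in each cube of side $r$ is $O(r^2)$ ($d=3$).

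**Keywords:** Domain decomposition, peridynamics, fracture, nonlocal Schur complement, nonlocal Korn inequality, coarse space, condition number.

## 1. Introduction

A scalable domain decomposition method combines local solves with a coarse problem that accounts for the functions of low energy [20]. In a homogeneous body these functions are known in advance. They are locally constant or locally rigid, and a Poincaré or Korn inequality shows that there are no others.

We study what replaces this picture for the nonlocal problem
$$
\mathcal L(u)(x):=-\int_{\mathbb R^d}\mathbf C(x,y)\,(u(y)-u(x))\,dy=b(x)\quad\text{in }\Omega,\qquad u=0\quad\text{outside }\Omega, \tag{1.1}
$$
where $\mathbf C(x,y)=0$ for $|x-y|>\delta$. Aksoylu and Parks [1] initiated domain decomposition for (1.1). They introduced the Schur complement on an interface of width $\delta$ and bounded its condition number independently of the mesh. They proposed coarse problems and a nonlocal Schwarz theory as the next steps toward optimal solvers. Multi-domain formulations and FETI methods followed [2–4], as did convergence proofs for one-level Schwarz methods [5]. Lu, Nie, Zhang and Zhang [6] recently obtained a preconditioner for nonlocal diffusion that is uniform in both the mesh size and the horizon.

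The analyses of (1.1) in [1, 5, 6] assume that the kernel is bounded below near the diagonal. This fails in the main application of peridynamics, where a crack is a set of bonds whose stiffness has been set to zero [7]. The broken bonds are an output of the simulation. They may form branches, hinges, thin fibers and diffuse zones, and they can make Korn's constant arbitrarily large.

The same difficulty is known for local fracture models. Adding crack-dependent low-energy vectors can greatly accelerate multigrid and deflation, but such vectors can be hard to identify [8, 9]. Spectral coarse spaces [10, 11] find them automatically and control the condition number, although the abstract theory does not bound their number. Nor is a general fast solver available. Truss systems can be as hard as arbitrary linear systems [12]. Under geometric hypotheses, the algorithms of [13] and [14] have costs of about $N^{5/4}$ in two dimensions and $N^{5/3}$ in three.

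In this article we show that *the crack area and its location control both the conditioning and the size of the coarse problem, whatever the shape of the cracks*. To our knowledge, no such result was previously available. We work with integrable kernels and discontinuous elements no larger than the horizon. The damage is subject only to Assumption 1 of §2, which places no restriction on it when the element volumes are comparable to $\delta^d$.

In §3 we prove local Korn inequalities in the presence of broken bonds. In §4 we count the eigenvalues by which the damaged Schur complement fails to be equivalent to the intact one. In §5 we construct a two-level Schwarz method for nonsingular systems. The number of coarse unknowns due to the cracks is of optimal worst-case order for $d\ge3$, and within a logarithm of it for $d=2$. In §6 we construct a multilevel method. Its cost is nearly linear for $d=2,3$ when the element volumes are comparable to $\delta^d$ and the crack area satisfies (6.3). We conclude in §7.

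Several ideas are borrowed. Proposition 1 is a nonlocal counterpart of the inequality of Chambolle, Conti and Francfort [15] for functions with a small jump set, and like their result it is proved by slicing. Our exceptional set is independent of the displacement, which allows us to work with linear operators. Related constructions that glue local approximations appear in [16, 17]. Counting eigenvalues by imposing a few conditions on each cube of a covering goes back to Birman and Solomyak [22]. We also use the spectral coarse space argument of [11], the multilevel preconditioner of [18], and nested dissection [19].

## 2. The Operator $\mathcal L$ with Broken Bonds

### 2.1. Variational Formulation

Let $d\ge2$, let $\Omega\subset(0,1)^d$ be a Lipschitz domain, and let $0<\delta\le1/2$. Functions on $\Omega$ take values in $\mathbb R^n$ and are extended by zero. We treat two models together.

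- *Diffusion.* Here $n=1$ and $e(x,y)=1$. The space $\mathcal R$ consists of the constants, and $\nabla^s$ is the gradient.
- *Peridynamics.* Here $n=d$ and $e(x,y)=(y-x)/|y-x|$. The space $\mathcal R$ consists of the infinitesimal rigid motions, and $\nabla^s$ is the symmetric gradient.

The elongation of a bond is $[u](x,y):=(u(y)-u(x))\cdot e(x,y)$. It vanishes for $u\in\mathcal R$.

Let $\rho$ be even and integrable, with $\rho\ge1$ on the unit ball and $\rho=0$ outside it. This includes the canonical kernel of [1] and the kernel $1/|z|$ of [7]. The state of the bonds is described by a symmetric measurable function $\mu(x,y)\in[0,1]$, equal to $1$ when both points lie outside $\Omega$. The bilinear form of (1.1) is
$$
a(u,v):=\frac1{2\delta^{d+2}}\iint\mu(x,y)\,\rho\Big(\frac{y-x}\delta\Big)\,[u](x,y)\,[v](x,y)\,dy\,dx. \tag{2.1}
$$
We write $a(u)=a(u,u)$, and $a_U$ for the form with the integration restricted to $U\times U$. The *intact* form $a_0$ has $\mu\equiv1$, so $a\le a_0$.

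### 2.2. Damage and Crack Area

The damage index of [7] and the associated *crack area measure* are
$$
\varphi(x):=\frac1{|B_\delta|}\int_{B_\delta(x)}(1-\mu(x,y))\,dy,\qquad \mathcal G(U):=\frac1\delta\int_U\varphi\,dx,\qquad A:=\mathcal G(\mathbb R^d).
$$

**Remark 1.** Suppose that only bonds crossing a closed set $F$ are weakened. For fixed $z$, the points $x$ for which the segment $[x,x+z]$ meets $F$ have measure at most $C|z|\mathcal H^{d-1}(F)$. Hence $\mathcal G(U)$ is at most a constant times the area of the part of $F$ within distance $\delta$ of $U$. We do not assume that the damage has this form.

### 2.3. Discretization

Partition $\Omega$ into finitely many elements $T$ of diameter at most $\delta$. Let $V_h$ consist of the functions that are polynomials of degree at most $p$ on each element, where $p\ge0$. Let $\Pi$ be the $L^2$ projection onto $V_h$, and define the stiffness operator $K$ by $(Ku,v)=a(u,v)$. Shape regularity is not required.

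**Assumption 1.** There is an $\alpha>0$ such that each element $T$ satisfies either $|T|\ge\alpha\delta^d$, or $\varphi\le1-\alpha$ almost everywhere on $T$.

This assumption is in force throughout. On a uniform mesh with a fixed ratio $\delta/h$, every $\mu$ satisfies it. Some condition is needed when $h\ll\delta$, because detaching an element $T$ creates a zero-energy mode while adding only $O(|T|/\delta)$ to $A$.

The constants $c$, $C$, and those implicit in $\lesssim$ and $\simeq$, depend only on $d,p,\rho,\alpha$ and $\Omega$. In particular, they do not depend on $\delta$, $\mu$ or the mesh. We write $\|\cdot\|_U$ for the $L^2(U)$ norm. In several proofs we rescale lengths so that $\delta=1$.

**Lemma 1.** *For $w_1\in H_0^1(\Omega)$ and $w_2\in L^2(\Omega)$,*
$$
a_0(\Pi(w_1+w_2))\lesssim\|\nabla^sw_1\|^2+\delta^{-2}\|w_2\|^2 .
$$

*Proof.* The triangle inequality gives $a_0(w)\lesssim\delta^{-2}\|w\|^2$, and integration along bonds gives $a_0(w)\lesssim\|\nabla w\|^2$.

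Assign each element to a cube that it meets in a grid of side $\delta$. The element lies in the concentric cube of side $3\delta$. Poincaré's inequality on these larger cubes gives $\|w_1-\Pi w_1\|\lesssim\delta\|\nabla w_1\|$.

Now write $\Pi(w_1+w_2)=w_1+(\Pi w_1-w_1)+\Pi w_2$ and use Korn's first inequality, $\|\nabla w_1\|^2\le2\|\nabla^sw_1\|^2$. ∎

## 3. Nonlocal Korn Inequalities in the Presence of Damage

We use two standard facts. First, if $0\le g\le1$ and $\int_{B_r(x)}g\ge\gamma r^d$, then
$$
\int_{B_r(x)}g(y)\,|\xi\cdot e(x,y)|^2\,dy\ge c(\gamma)\,r^d|\xi|^2,\qquad\xi\in\mathbb R^n. \tag{3.1}
$$
This holds because, for $|\xi|=1$, the set where $|\xi\cdot e|\le s$ fills a fraction $O(s)$ of the ball.

Second, let $F$ be a measurable subset of a cube $U$ with $|F|\ge\gamma|U|$. The Remez inequality [21] gives
$$
\|P\|_U\le C(\gamma)\|P\|_F\quad\text{for all polynomials }P\text{ of degree at most }\max(p,1). \tag{3.2}
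$$

### 3.1. Cubes with Small Crack Area

**Proposition 1.** *There is an $\epsilon_0>0$ with the following property. Let $U$ be a cube of side $r\ge\delta$ with $\mathcal G(U)\le\epsilon r^{d-1}$, where $\epsilon\le\epsilon_0$. Then there is a set $G\subset U$ with $|U\setminus G|\le C\epsilon|U|$ such that*
$$
\min_{R\in\mathcal R}\|u-R\|_G^2\le Cr^2a_U(u)\qquad\text{for all }u\in L^2(U).
$$

*Proof.* Take $\delta=1$.

*Step 1: chains of bonds.* Let $m=\lceil\sqrt d\,r\rceil$. For $(x,y)\in U^2$, put $x_j=x+j(y-x)/m$, so that $|x_{j+1}-x_j|\le1$. Let $F$ be the set of pairs for which $\mu(x_j,x_{j+1})\ge1/2$ for all $0\le j<m$. Each map $(x,y)\mapsto(x_j,x_{j+1})$ has Jacobian $m^{-d}$. Therefore
$$
|U^2\setminus F|\le2m^{d+1}|B_1|\,\mathcal G(U)\le C\epsilon|U|^2 .
$$
The points $x_j$ are collinear, so $[u](x,y)=\sum_j[u](x_j,x_{j+1})$. The Cauchy–Schwarz inequality and the same change of variables give
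$$
\iint_F[u]^2\le4m^{d+2}a_U(u)\le Cr^{d+2}a_U(u).
$$

Now rescale $U$ to the unit cube, and define
$$
F_x=\{y:(x,y)\in F\},\qquad G=\{x:|F_x|\ge3/4\},\qquad\mathcal E=\iint_F[u]^2 .
$$
Then $|U\setminus G|\le C\epsilon$. It remains to find $R\in\mathcal R$ with $\|u-R\|_G^2\le C\mathcal E$.

*Step 2: a rigid simplex.* Fix $d+1$ small balls in $U$ such that the simplices with one vertex in each ball are uniformly nondegenerate. Choose vertices $y_0,\dots,y_d$ independently and uniformly in these balls. By Markov's inequality, with probability at least $1-C\epsilon$, all pairs $(y_i,y_k)$ with $i<k$ lie in $F$ and the set $G'=\bigcap_iF_{y_i}$ has measure at least $3/4$. Also, the expectation of
$$
\sum_{i<k}1_F(y_i,y_k)\,[u](y_i,y_k)^2+\sum_i\int_{F_{y_i}}[u](y_i,y)^2\,dy \tag{3.3}
$$
is at most $C\mathcal E$. For small $\epsilon_0$ we can therefore fix vertices with both properties for which (3.3) is at most $C\mathcal E$.

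A nondegenerate simplex is infinitesimally rigid. Hence there is an $R\in\mathcal R$ such that $v=u-R$ satisfies $\sum_i|v(y_i)|^2\le C\mathcal E$. Nondegeneracy also gives $\sum_i|\xi\cdot e(y_i,y)|^2\ge c|\xi|^2$ for almost every $y\in U$. Since $[v]=[u]$, we obtain
$$
|v(y)|^2\le C\sum_i\big([u](y_i,y)^2+|v(y_i)|^2\big).
$$
Integration over $G'$ yields $\|v\|_{G'}^2\le C\mathcal E$.

*Step 3: passage to $G$.* The set $G'$ depends on $u$, but $G$ does not. For $x\in G$ we have $|F_x\cap G'|\ge1/2$. By (3.1),
$$
|v(x)|^2\le C\int_{F_x\cap G'}|v(x)\cdot e(x,y)|^2\,dy\le C\int_{F_x}[u](x,y)^2\,dy+C\|v\|_{G'}^2 .
$$
Integration over $G$ completes the proof. ∎

### 3.2. Sound and Damaged Cubes

A *dyadic cube* is a closed cube $Q$ of the grid $2^k\delta\,\mathbb Z^d$, where $k\ge0$. We denote its side by $r_Q$ and its concentric dilate by $\lambda Q$, and we put $Q^*=5Q$. Two dyadic cubes are *neighbors* if $2Q\cap2Q'\neq\emptyset$ and their sides differ by a factor of at most two.

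**Definition 1.** A dyadic cube is *sound* if $\mathcal G(Q^*)\le\epsilon r_Q^{d-1}$, and *damaged* otherwise.

Here $\epsilon$ is a fixed constant, small enough for the next two proofs. For a sound cube, let $G_Q\subset Q^*$ be the set given by Proposition 1.

We define a linear map $R_Q:V_h\to\mathcal R$ for every dyadic cube. If $Q$ is sound and $2Q\subset\Omega$, then $R_Qu$ is the $L^2(G_Q)$ projection of $u$ onto $\mathcal R$. In all other cases $R_Qu=0$.

**Lemma 2.** *If $Q$ is sound, then*
$$
\|u-R_Qu\|_{G_Q}^2\lesssim r_Q^2\,a_{Q^*}(u). \tag{3.4}
$$
*If $Q$ and $Q'$ are sound neighbors, then*
$$
\|R_Qu-R_{Q'}u\|_{Q^*}^2\lesssim r_Q^2\,\big(a_{Q^*}(u)+a_{Q'^*}(u)\big). \tag{3.5}
$$

*Proof.* When $2Q\subset\Omega$, (3.4) is Proposition 1. Otherwise $|Q^*\setminus\Omega|\ge c|Q|$, because $\Omega$ is Lipschitz. For small $\epsilon$ it follows that $|G_Q\setminus\Omega|\ge c|Q|/2$. Since $u$ vanishes on this set, (3.2) gives $\|R\|_{Q^*}\lesssim\|u-R\|_{G_Q}$ for every $R\in\mathcal R$. Hence $\|u\|_{G_Q}\lesssim\min_R\|u-R\|_{G_Q}$, which proves (3.4).

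For (3.5), the smaller of the two cubes lies in $Q^*\cap Q'^*$. For small $\epsilon$, at least half of it lies in $G_Q\cap G_{Q'}$. Apply (3.4) on this intersection, and then (3.2). ∎

At the scale of the horizon we can control $u$ on the whole cube. In a damaged cube this costs a bounded number of modes, however fine the mesh is.

**Lemma 3.** *Let $r_Q=\delta$ and $u\in V_h$.*

*(a) If $Q$ is sound, then $\|u-R_Qu\|_Q^2\lesssim\delta^2a_{Q^*}(u)$.*

*(b) If $Q$ is damaged, there is a space $Z_Q\subset L^2(Q\cap\Omega)$, independent of $u$ and of dimension at most $C$, whose orthogonal projection $P_Q$ satisfies $\|u-P_Qu\|_Q^2\lesssim\delta^2a_{Q^*}(u)$.*

*Proof.* Take $\delta=1$, and call an element *large* if $|T|\ge\alpha$. The elements that meet $Q$ lie in $3Q$, so at most $C$ of them are large. Let $X$ be the part of $Q$ covered by the other elements. On $X$ we have $\varphi\le1-\alpha$.

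(a) Put $v=u-R_Qu$, which vanishes on $Q\setminus\Omega$. For small $\epsilon$, each large element meeting $Q$ has $|T\cap G_Q|\ge\alpha/2$. Then (3.2) gives $\|v\|_T\lesssim\|v\|_{G_Q}$.

For $x\in X$ and small $\epsilon$, we have $\int_{B_1(x)\cap G_Q}\mu(x,y)\,dy\ge\alpha|B_1|/2$. By (3.1),
$$
|v(x)|^2\lesssim\int_{B_1(x)}\mu(x,y)\,[u](x,y)^2\,dy+\|v\|_{G_Q}^2 .
$$
Integrate over $X$ and apply (3.4).

(b) For $y\in3Q$, define $\Phi_y:L^2(X;\mathbb R^n)\to L^2(X)$ by
$$
(\Phi_yv)(x)=1_{B_1(y)}(x)\,\mu(x,y)^{1/2}\,v(x)\cdot e(x,y).
$$
Its norm is at most one. Let $\pi_y$ be the orthogonal projection onto the image under $\Phi_y$ of the constant functions. It has rank at most $n$. Consider the bounded nonnegative form
$$
q(v):=\int_{3Q}\min_{\xi\in\mathbb R^n}\|\Phi_y(v-\xi)\|^2\,dy=\int_{3Q}\|\Phi_yv\|^2\,dy-\int_{3Q}\|\pi_y\Phi_yv\|^2\,dy .
$$
The choice $\xi=u(y)$ shows that $q(u|_X)\le2a_{Q^*}(u)$.

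By (3.1), the first integral on the right is at least $\lambda\|v\|_X^2$ for a constant $\lambda>0$. The second defines a form of trace at most $n3^d$.

Let $Y$ be the spectral subspace of $q$ for $[0,\lambda/2)$. On $Y$ the second integral is at least $\lambda\|v\|_X^2/2$. Summing over an orthonormal family gives $\dim Y\le2n3^d/\lambda$. Moreover, $q(v)\ge(\lambda/2)\operatorname{dist}(v,Y)^2$ for every $v$.

Take $Z_Q$ to be the sum of $Y$ and the restrictions to $Q$ of the finite element functions supported on large elements. ∎

## 4. The Nonlocal Schur Complement of a Damaged Body

For a nonempty closed set $\Sigma$, put $d_\Sigma(x)=\operatorname{dist}(x,\Sigma)$ and
$$
\mathcal I(\Sigma;U):=\int_U\frac{d\mathcal G(x)}{(\delta+d_\Sigma(x))^{d-1}},\qquad\mathcal I(\Sigma):=\mathcal I(\Sigma;\mathbb R^d).
$$

### 4.1. Regularization Away from the Interface

We replace $u$ by a function that agrees with it near $\Sigma$ and whose *intact* energy is controlled.

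Let $\mathcal W$ be the family of maximal dyadic cubes among those with $r_Q=\delta$ or $\operatorname{dist}(Q,\Sigma)\ge10\sqrt d\,r_Q$. These cubes tile $\mathbb R^d$. For $Q\in\mathcal W$ and $x\in Q^*$,
$$
d_\Sigma(x)\le24\sqrt d\,r_Q,\qquad\text{and}\qquad d_\Sigma(x)\ge8\sqrt d\,r_Q\quad\text{if }r_Q>\delta . \tag{4.1}
$$
The first bound holds because the parent of $Q$ fails the defining condition. By (4.1), two cubes of $\mathcal W$ with $Q^*\cap Q'^*\ne\emptyset$ have sides differing by a factor of at most two. Hence the cubes $Q^*$ have bounded overlap.

Choose a smooth partition of unity $\{\omega_Q\}_{Q\in\mathcal W}$ with $\operatorname{supp}\omega_Q\subset2Q$ and $|\nabla\omega_Q|\lesssim1/r_Q$. For $u\in V_h$ define
$$
w_1:=\sum_{Q\in\mathcal W}\omega_Q\,R_Qu,\qquad w_2:=\sum_{Q\in\mathcal W,\ r_Q=\delta}1_Q\,(u-w_1). \tag{4.2}
$$
Both functions depend linearly on $u$. We have $w_1\in H_0^1(\Omega)$ and $w_2\in L^2(\Omega)$, and $w_1+w_2=u$ wherever $d_\Sigma\le2\delta$.

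For a set $U$, let $\mathcal W_U$ consist of the cubes of $\mathcal W$ that meet $U$, together with their neighbors in $\mathcal W$. Put $U^+=\bigcup_{Q\in\mathcal W_U}Q^*$.

**Proposition 2.** *For every measurable $U$ there is a subspace of $V_h$, of codimension at most $C\,\mathcal I(\Sigma;U^+)$, on which*
$$
\|\nabla^sw_1\|_U^2+\delta^{-2}\|w_2\|_U^2\lesssim a_{U^+}(u). \tag{4.3}
$$

*Proof.* For each damaged $Q\in\mathcal W_U$, require $R_{Q'}u=0$ for all its neighbors $Q'\in\mathcal W_U$. If $r_Q=\delta$, require also $P_Qu=0$. These are at most $C$ linear conditions per damaged cube. By (4.1), each such cube satisfies
$$
\epsilon<r_Q^{1-d}\,\mathcal G(Q^*)\lesssim\mathcal I(\Sigma;Q^*).
$$
Bounded overlap now gives the bound on the codimension.

Under these conditions, (3.5) holds for all neighbors in $\mathcal W_U$, since its left side vanishes when either cube is damaged. Likewise, the estimate of Lemma 3(a) holds for all cubes of side $\delta$ in $\mathcal W_U$. For damaged cubes it follows from Lemma 3(b), because $R_Qu=P_Qu=0$.

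Let $Q\in\mathcal W$ meet $U$. On $Q$ we have $w_1-R_Qu=\sum_{Q'}\omega_{Q'}(R_{Q'}u-R_Qu)$, where the sum runs over the neighbors of $Q$, including $Q$ itself. Since $\nabla^s$ annihilates $\mathcal R$,
$$
\|\nabla^sw_1\|_Q^2+r_Q^{-2}\|w_1-R_Qu\|_Q^2\lesssim\sum_{Q'}a_{Q'^*}(u).
$$
If $r_Q=\delta$, the same sum bounds $\delta^{-2}\|w_2\|_Q^2$, because $w_2=(u-R_Qu)-(w_1-R_Qu)$ on $Q$. Summation over $Q$ proves (4.3). ∎

### 4.2. Spectral Equivalence

Let the interface $\Gamma$ be any nonempty union of elements. As in [1], the Schur complement is defined by energy minimizing extension:
$$
(Sg,g):=\min\{a(u):u\in V_h,\ u|_\Gamma=g\}.
$$
Define $S_0$ in the same way from $a_0$. The operator $S_0$ is positive definite, while $S$ may be singular.

**Theorem 1.** *Under Assumption 1, the eigenvalues of $Sg=\lambda S_0g$ lie in $[0,1]$, and there are constants $c,C>0$ such that, counting multiplicity,*
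$$
\#\{\lambda<c\}\le C\int\frac{d\mathcal G(x)}{(\delta+\operatorname{dist}(x,\Gamma))^{d-1}}. \tag{4.4}
$$

*Proof.* The first claim follows from $0\le a\le a_0$. Apply Proposition 2 with $\Sigma=\overline\Gamma$ and $U=\mathbb R^d$. The function $\Pi(w_1+w_2)$ agrees with $u$ on $\Gamma$. By Lemma 1,
$$
(S_0\,u|_\Gamma,\,u|_\Gamma)\le C_1\,a(u)
$$
on a subspace of codimension at most $C\,\mathcal I(\overline\Gamma)$.

Extend each vector in a basis of the eigenspaces with $\lambda<1/C_1$ so as to minimize $a$. Every nonzero linear combination of these extensions violates the last inequality. Their span therefore has dimension at most $C\,\mathcal I(\overline\Gamma)$. ∎

**Remark 2.** Suppose that a symmetric positive definite preconditioner places the spectrum of $S_0$ in $[m_1,m_2]$. By the min–max principle, it places that of $S$ in $[cm_1,m_2]$, with the number of exceptions bounded by (4.4). For a flat crack crossing a flat interface of width $\delta$ at a fixed angle, this number is $O(\log(1/\delta))$ for $d=2$ and $O(1/\delta)$ for $d=3$.

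### 4.3. Sharpness of the Weight

We show that (4.4) is attained at each distance $t$ from the interface, up to a constant factor.

Let $\Omega=(0,1)^d$ and $\Gamma=\{x\in\Omega:|x_1-\frac12|<\frac\delta2\}$, as in [1]. Let $P=\{|x_1-\frac12|<t\}$ with $2\delta\le t\le1/4$, and use a uniform Cartesian mesh that resolves $\Gamma$ and $P$. Among the bonds with an endpoint in $\Omega$, break those that join $P$ to its complement. Then $\varphi\le1/2$ and $\mathcal I(\overline\Gamma)\simeq t^{1-d}$.

**Proposition 3.** *There is a $\sigma_0>0$ such that, in this example, if $t\le\sigma\le\sigma_0$, then at least $(\sigma/2t)^{d-1}$ eigenvalues of $Sg=\lambda S_0g$ are at most $C\sigma$.*

*Proof.* Write $x=(x_1,x')$ and $\ell=t/\sigma$. Fix a nonzero $\chi\in C_c^\infty((0,1)^{d-1})$ and a unit vector $\xi\in\mathbb R^n$. Consider the functions
$$
f(x')=\sum_jc_j\,(\partial_{x_2}\chi)(x'/\ell-j),\qquad j\in\{0,\dots,\lfloor1/\ell\rfloor-1\}^{d-1}.
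$$
They form a space of dimension at least $(\sigma/2t)^{d-1}$. The summands have disjoint supports and are derivatives, so
$$
\|\nabla f\|\lesssim\ell^{-1}\|f\|,\qquad\big\||k'|^{-1}\hat f\big\|\lesssim\ell\|f\|,
$$
with norms taken over $\mathbb R^{d-1}$.

Put $u=\Pi(1_Pf\xi)$. Only bonds within $P$ contribute to $a(u)$, and the squared projection error is $O(t\delta^2\|\nabla f\|^2)$. Hence
$$
a(u)\lesssim t\ell^{-2}\|f\|^2. \tag{4.5}
$$

For the intact energy, note that $1-\cos(\delta k\cdot z)\ge c\min(1,\delta^2|k|^2)$ on a fixed fraction of the unit ball. Plancherel's theorem and (3.1) give
$$
a_0(v)\ge c\int\min(|k|^2,\delta^{-2})\,|\hat v(k)|^2\,dk .
$$
Let $v\in V_h$ agree with $u$ on $\Gamma$, and put $F=\delta^{-1}1_\Gamma f\xi$. For small $\sigma_0$,
$$
(F,v)=\delta^{-1}\|\Pi(1_\Gamma f\xi)\|^2\ge(1-C\delta^2\ell^{-2})\|f\|^2\ge\tfrac12\|f\|^2 .
$$
Also $|\hat F(k)|\lesssim|\hat f(k')|$, so integration in $k_1$ gives
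$$
\int(|k|^{-2}+\delta^2)|\hat F|^2\,dk\lesssim\int|k'|^{-1}|\hat f|^2\,dk'+\delta\|f\|^2\lesssim\ell\|f\|^2 .
$$
By the Cauchy–Schwarz inequality, $a_0(v)\ge c\ell^{-1}\|f\|^2$. Together with (4.5), this bounds the Rayleigh quotient of $u|_\Gamma$ by $Ct/\ell=C\sigma$. The min–max principle completes the proof. ∎

## 5. A Two-Level Schwarz Method

From now on we assume that $a$ is positive definite on $V_h$. No lower bound on its smallest eigenvalue is used. For instance, it suffices to give broken bonds an arbitrarily small residual stiffness.

Let $20\delta\le H\le1$. Let $\Omega_i$, $i\ge1$, be the cubes of the grid $H\mathbb Z^d$ for which $2\Omega_i$ meets $\Omega$. The local space $V_i$ consists of the functions in $V_h$ supported in $5\Omega_i$. For a coarse space $V_0\subset V_h$, the additive Schwarz operator is
$$
P_{\rm ad}=\sum_{i\ge0}P_i,
$$
where $P_i$ is the $a$-orthogonal projection onto $V_i$.

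### 5.1. Construction of the Coarse Space

The overlap lets us place an interface where it sees little damage. For $\zeta\in[0,H)$, let $\Sigma_\zeta$ be the union of the hyperplanes $x_k\in\zeta+H\mathbb Z$, $1\le k\le d$. By Fubini's theorem,
$$
\frac1H\int_0^H\mathcal I(\Sigma_\zeta)\,d\zeta\le\frac{2dA}H\int_0^{H/2}\frac{ds}{(\delta+s)^{d-1}}. \tag{5.1}
$$
Fix $\Sigma=\Sigma_\zeta$ with $\mathcal I(\Sigma)$ at most twice the right side. At least half of all shifts qualify.

Let $\Gamma$ be the union of the elements within distance $\delta$ of $\Sigma$. Every other element lies in one cell of $\mathbb R^d\setminus\Sigma$, and such elements in different cells do not interact.

Choose a partition of unity $\{\theta_i\}$ on $\Omega$ with $\operatorname{supp}\theta_i\subset2\Omega_i$ and $|\nabla\theta_i|\lesssim1/H$. Let $E_iu$ be the extension of $\Pi(\theta_iu)|_\Gamma$ that minimizes $a$. It vanishes on the non-interface elements of every cell farther than $2\delta$ from $2\Omega_i$, so $E_iu\in V_i$. Define
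$$
b_i(u,v):=a(E_iu,E_iv),\qquad a_i(u,v):=a_{3\Omega_i}(u,v).
$$

These forms are positive semidefinite, so they have a common orthogonal basis. Computing it is a local eigenproblem, because both forms involve only the elements that meet $3\Omega_i$. Given a threshold $\tau\ge1$, let $Y_i$ be the span of the basis vectors $y$ with $b_i(y,y)>\tau a_i(y,y)$. The coarse space is
$$
V_0:=\sum_{i\ge1}E_iY_i .
$$

### 5.2. Condition Number and Coarse Dimension

**Theorem 2.** *Let Assumption 1 hold, let $a$ be positive definite, and let $20\delta\le H\le1$. Then $\kappa(P_{\rm ad})\lesssim\tau$. Moreover, there is a constant $\tau_0$ such that for $\tau\ge\tau_0$,*
$$
\dim V_0\lesssim H^{-d}+\begin{cases}\dfrac AH\,\log\dfrac H\delta,&d=2,\\[2ex]\dfrac A{\delta^{d-2}H},&d\ge3.\end{cases} \tag{5.2}
$$

*Proof.* The condition number bound follows the argument of [11]. Each $V_i$, $i\ge1$, is $a$-orthogonal to all but a bounded number of the other local spaces. Therefore $\lambda_{\max}(P_{\rm ad})\lesssim1$. For the lower bound it suffices to construct a stable decomposition [20, Ch. 2].

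The function $\bar u=\sum_iE_iu$ is the energy minimizing extension of $u|_\Gamma$. Thus $a(\bar u)+a(u-\bar u)=a(u)$. The function $u-\bar u$ is an $a$-orthogonal sum of functions supported in single cells, and each of these belongs to some $V_i$.

Expand $u$ in the $i$th eigenbasis as $u=u_i'+u_i''$, where $u_i'\in Y_i$ and $u_i''$ is a combination of the remaining basis vectors. Then
$$
\sum_ia(E_iu_i'')\le\tau\sum_ia_i(u)\lesssim\tau\,a(u).
$$
The coarse component $\sum_iE_iu_i'=\bar u-\sum_iE_iu_i''$ therefore has energy $\lesssim\tau\,a(u)$ as well. Hence $\lambda_{\min}(P_{\rm ad})\ge c/\tau$.

To bound the dimension, apply Proposition 2 with $U=2\Omega_i$. Since $d_\Sigma\le H/2$, all cubes of $\mathcal W$ have side at most $H/20$, and so $U^+\subset3\Omega_i$. Impose the $\dim\mathcal R$ further conditions that $w_1$ be orthogonal to $\mathcal R$ in $L^2(U)$. The classical Korn–Poincaré inequality on the cube $U$ then gives $\|w_1\|_U\lesssim H\|\nabla^sw_1\|_U$.

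The functions $\Pi(\theta_iw_1+\theta_iw_2)$ and $\Pi(\theta_iu)$ agree on $\Gamma$. By the minimality of $E_iu$, Lemma 1 and (4.3),
$$
\begin{aligned}
b_i(u,u)&\le a_0\big(\Pi(\theta_iw_1+\theta_iw_2)\big)\\
&\lesssim\|\nabla^sw_1\|_U^2+H^{-2}\|w_1\|_U^2+\delta^{-2}\|w_2\|_U^2\lesssim a_i(u).
\end{aligned}
$$
Thus $b_i\le\tau_0a_i$ on a subspace of codimension at most $C(1+\mathcal I(\Sigma;3\Omega_i))$. For $\tau\ge\tau_0$ this subspace meets $Y_i$ only at zero. Summing over $i$ gives $\dim V_0\lesssim H^{-d}+\mathcal I(\Sigma)$, and (5.2) follows from (5.1). ∎

### 5.3. A Lower Bound for Every Coarse Space

The first term in (5.2) is the order of the number of subdomains. The next result shows that the second term cannot be reduced for $d\ge3$, and can be reduced by at most the logarithm for $d=2$.

**Proposition 4.** *Let $\Omega=(0,1)^d$ carry a uniform Cartesian mesh with $\delta/h$ an integer, and let $20\delta\le H\le1/10$. For every integer $1\le M\le c\,\delta^{1-d}H^{-1}$ and every $\kappa_0$, there is a $\mu>0$ with the following properties. Assumption 1 holds with $\alpha=\alpha(d)$, we have $A\simeq M\delta^{d-2}H$, and every coarse space with $\kappa(P_{\rm ad})\le\kappa_0$ has dimension at least $M$.*

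*Proof.* Place $M$ parallel rectangular bars in $\Omega$. Each is a union of elements, has length between $6H$ and $7H$, and has all other sides equal to $\delta$. Keep the bars at distance at least $2\delta$ from one another and from $\partial\Omega$. Set $\mu=\eta\in(0,1/2]$ on bonds joining a bar to its complement, and $\mu=1$ otherwise. Every point keeps a fixed fraction of its bonds, and $A\simeq M\delta^{d-2}H$.

Write $a=a'+\eta a''$, where $a''$ collects the weakened bonds. If $a'(v)=0$, then $v$ coincides with an element of $\mathcal R$ on each bar, and with one on the connected complement of the bars. None of these sets is contained in $5\Omega_i$. Hence $a'$ is positive definite on each $V_i$, $i\ge1$. It follows that $a''\le C_1a'$ on these spaces, with $C_1$ independent of $\eta$.

The translations of the individual bars in one fixed direction span a space of dimension $M$ on which $a'$ vanishes. If $\dim V_0<M$, this space contains a nonzero $u$ that is $a$-orthogonal to $V_0$. For $v\in V_i$, $i\ge1$,
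$$
a(u,v)^2\le\eta^2a''(u)\,a''(v)\le C_1\eta\,a(u)\,a(v).
$$
Therefore $\lambda_{\min}(P_{\rm ad})\lesssim C_1H^{-d}\eta$, while $\lambda_{\max}(P_{\rm ad})\ge1$. It remains to choose $\eta$ small. ∎

## 6. Towards Optimal Solvers

The local problems of §5 still contain cracks. We now give a method whose only exact solve is on a space attached to the damaged cubes.

### 6.1. A Multilevel Preconditioner

Let $J=\lceil\log_2(1/\delta)\rceil$ and $r_k=2^k\delta$, and consider only the levels $0\le k\le J$. On each level choose a $C^2$ spline partition of unity $\{\psi_Q\}$ with $\operatorname{supp}\psi_Q\subset2Q$ and $|\nabla^j\psi_Q|\lesssim r_k^{-j}$ for $j\le2$.

A *link* is a pair $\ell=(Q,Q')$ of neighbors with $r_{Q'}=2r_Q$ such that $2Q\subset\Omega$ or $2Q'\subset\Omega$. Put $\psi_\ell=\psi_Q\psi_{Q'}$, which is supported in $\Omega$. Let $g_{\ell j}=\Pi(\psi_\ell R_j)$, where $\{R_j\}$ is an $L^2(Q)$-orthonormal basis of $\mathcal R$. The operator
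$$
B_0f:=\delta^2f+\sum_{\ell=(Q,Q')}r_Q^2\sum_j(f,g_{\ell j})\,g_{\ell j}
$$
is of the type introduced in [18], and it does not depend on the damage.

**Definition 2.** The *crack space* $Z\subset V_h$ is spanned by the following *generators*, where $R$ runs over a basis of $\mathcal R$:

1. $\Pi(\psi_\ell R)$, for each link $\ell$ with a damaged member;
2. $\Pi(1_Q\psi_{Q'}R)$, for each ordered pair of neighbors of side $\delta$ with a damaged member;
3. a basis of $\Pi Z_Q$, for each damaged cube $Q$ of side $\delta$.

Our preconditioner is $B=B_0+B_Z$. Here $B_Zf\in Z$ is defined by $a(B_Zf,z)=(f,z)$ for all $z\in Z$.

**Theorem 3.** *Let Assumption 1 hold and let $a$ be positive definite. Then*
$$
\kappa(BK)\lesssim\log(1/\delta),\qquad\dim Z\lesssim A/\delta^{d-1}.
$$

*Proof.* There are at most $CA/r_k^{d-1}$ damaged cubes on level $k$, and each contributes at most $C$ generators. Summing over $k$ gives the dimension bound.

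The standard identity for additive preconditioners reads
$$
(B^{-1}u,u)=\min\Big\{a(z)+\delta^{-2}\|v_0\|^2+\sum_{\ell=(Q,Q')}r_Q^{-2}\|R_\ell\|_Q^2\Big\}. \tag{6.1}
$$
The minimum is over all representations $u=z+v$ with $z\in Z$ and $v=v_0+\Pi\sum_\ell\psi_\ell R_\ell$, where $v_0\in V_h$ and $R_\ell\in\mathcal R$.

*Largest eigenvalue.* Consider any such representation. Let $y_k=\sum\psi_\ell R_\ell$ and $\sigma_k^2=\sum r_k^{-2}\|R_\ell\|_Q^2$, where both sums run over the links with $r_Q=r_k$. Then $\|y_k\|\lesssim r_k\sigma_k$ and $\|\Delta y_k\|\lesssim\sigma_k/r_k$. For $k\le l$,
$$
|(\nabla y_k,\nabla y_l)|=|(y_k,\Delta y_l)|\lesssim2^{k-l}\sigma_k\sigma_l .
$$
Hence $\|\nabla\sum_ky_k\|^2\lesssim\sum_k\sigma_k^2$, and Lemma 1 gives
$$
a(v)\le a_0(v)\lesssim\delta^{-2}\|v_0\|^2+\sum_k\sigma_k^2. \tag{6.2}
$$
It follows that $a(u)\lesssim(B^{-1}u,u)$.

*Smallest eigenvalue.* Put $u_k=\sum_{r_Q=r_k}\psi_QR_Qu$. Since $r_J\ge1$, we have $u_J=0$. The identity $u=(u-u_0)+\sum_{k<J}(u_k-u_{k+1})$ becomes
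$$
u=\sum_{r_Q=\delta}1_Q(u-R_Qu)+\sum_{r_Q=r_{Q'}=\delta}1_Q\psi_{Q'}(R_Qu-R_{Q'}u)+\sum_{\ell=(Q,Q')}\psi_\ell\,(R_Qu-R_{Q'}u).
$$
For a damaged cube in the first sum, write $u-R_Qu=u=P_Qu+(u-P_Qu)$. Then apply $\Pi$ to the whole identity.

Let $z$ collect the terms $\Pi P_Qu$ and all terms of the last two sums that involve a damaged cube. By Definition 2, $z\in Z$. The remaining terms of the first two sums define $v_0$. The remaining terms of the third sum define the $R_\ell$.

Lemmas 2 and 3, with the bounded overlap of the cubes $Q^*$ on each level, give
$$
\delta^{-2}\|v_0\|^2\lesssim a(u),\qquad\sigma_k^2\lesssim a(u)\quad(0\le k<J).
$$
By (6.2), $a(z)\le2a(u)+2a(v)\lesssim J\,a(u)$. Inserting these bounds in (6.1) gives $(B^{-1}u,u)\lesssim J\,a(u)$. ∎

### 6.2. The Cost of the Method

Assume now that $d\in\{2,3\}$ and that every element has $|T|\ge\alpha\delta^d$. Then $N:=\dim V_h\simeq\delta^{-d}$. The generators of the third kind are simply the basis functions of the elements that overlap $Q$, so no eigenproblem is solved. The sets $G_Q$ and the maps $R_Q$ enter only the analysis.

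We also assume that, for some $\Lambda$,
$$
\begin{cases}A\le\Lambda,&d=2,\\ \mathcal G(U)\le\Lambda r^2\ \text{ for every cube }U\text{ of side }r\ge\delta,&d=3.\end{cases} \tag{6.3}
$$
By Remark 1, this covers any fixed finite union of Lipschitz graphs, however they touch or intersect. In this subsection the constants may depend on $\Lambda$.

**Lemma 4.** *Under these hypotheses, the matrix $(a(g,g'))$ indexed by the generators has a triangular factorization with $O(NJ)$ nonzero entries that can be computed in $O(NJ^3)$ operations.*

*Proof.* Put $L=1/\delta$ and rescale so that the horizon is $1$.

*Step 1: counting generators.* To each generator $g$ attach the interior $U_g$ of $8Q$, where $Q$ is a damaged cube that gives rise to $g$. Let $s_g$ be the side of $U_g$. Then $a(g,g')=0$ unless $U_g$ and $U_{g'}$ intersect.

A cube $U$ of side $r$ contains $U_g$ for at most $C(r/s)^2$ generators with $s_g=s$. For $d=2$ this is a count of dyadic squares. For $d=3$ it follows from (6.3) and Definition 1. Summing over the $O(J)$ dyadic sizes gives the first two of the following bounds:
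$$
\sum_{U_g\subset U}s_g\lesssim r^2,\qquad\sum_{U_g\subset U}s_g^2\lesssim Jr^2,\qquad m:=\sum_gs_g\lesssim JL^{d-1}. \tag{6.4}
$$
The third holds because there are $O((L/s)^{d-1})$ generators with $s_g=s$ in total.

*Step 2: separators.* Start with an open cube of side $O(L)$ that contains all the $U_g$. Given a box $X$ that contains some $U_g$, let $r_X$ be its longest side. Cut $X$ into two open boxes by a plane perpendicular to that side and passing through its middle third. The separator $\mathcal S(X)$ consists of the generators for which $U_g\subset X$ and $U_g$ meets the plane.

Choose the plane to minimize $|\mathcal S(X)|$. Averaging over its position gives
$$
|\mathcal S(X)|\le\frac3{r_X}\sum_{U_g\subset X}s_g\lesssim r_X. \tag{6.5}
$$
All boxes have aspect ratio at most $3$, and $d$ successive cuts multiply the longest side by at most $2/3$. Thus the recursion has depth $O(J)$, and the boxes with $r\le r_X<2r$ have bounded overlap. Consequently,
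$$
\sum_{r\le r_X<2r}|\mathcal S(X)|\lesssim m/r. \tag{6.6}
$$
The planes can be found by sorting, in $O(L^{d-1}J^2)$ operations.

For $g\in\mathcal S(X')$ we also have
$$
\sum_{X\subset X',\ X\cap U_g\neq\emptyset}|\mathcal S(X)|\lesssim r_{X'}+s_g^2. \tag{6.7}
$$
Indeed, for each dyadic $r\ge s_g$, only $O(1)$ boxes with $r\le r_X<2r$ meet $U_g$. They contribute $O(r)$ by (6.5). For dyadic $r<s_g$, all such boxes lie in $3U_g$. They contribute $O(s_g^2/r)$ by (6.4), (6.5) and bounded overlap. Summing over $r$ proves (6.7).

*Step 3: elimination.* Eliminate the separators of sub-boxes before that of their parent. The matrix is positive semidefinite, so a zero pivot has a zero row and can be skipped.

A generator with $U_g\subset X$ interacts only with other such generators, and with generators in separators of ancestors of $X$ whose cubes meet $X$. Hence, when a member of $\mathcal S(X)$ is eliminated, its column has at most $\sum_{X'\supset X}\beta(X,X')$ nonzero entries. Here $X'=X$ is included, and
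$$
\beta(X,X'):=\#\{g\in\mathcal S(X'):U_g\cap X\ne\emptyset\}\le|\mathcal S(X')| .
$$
By (6.7), (6.5) and (6.4),
$$
F(X'):=\sum_{X\subset X'}|\mathcal S(X)|\,\beta(X,X')\lesssim\sum_{g\in\mathcal S(X')}(r_{X'}+s_g^2)\lesssim Jr_{X'}^2 .
$$

The factor has at most $\sum_{X'}F(X')$ nonzero entries. Using the middle expression with (6.6) and (6.4), this number is $\lesssim Jm+JL^2\lesssim JL^d$.

By the Cauchy–Schwarz inequality and (6.6), the operation count is at most a constant times
$$
\begin{aligned}
\sum_X|\mathcal S(X)|\Big(\sum_{X'\supset X}\beta(X,X')\Big)^2&\lesssim J\sum_{X'}|\mathcal S(X')|\,F(X')\\
&\lesssim J^2\sum_{X'}|\mathcal S(X')|\,r_{X'}^2\lesssim J^2mL\lesssim J^3L^d .
\end{aligned}
$$
Since $L^d\simeq N$, the lemma follows. ∎

We count operations in exact arithmetic. The input consists of the mesh, the stiffness matrix, the load vector, and the values of $\mathcal G$ on the dyadic cubes of side $\delta$. Each integral over a single element that is needed to form a generator or a $g_{\ell j}$ counts as $O(1)$ operations.

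**Theorem 4.** *Let $d\in\{2,3\}$, let every element have $|T|\ge\alpha\delta^d$, let $a$ be positive definite, and assume (6.3). For $0<\gamma<1$, the conjugate gradient method with preconditioner $B$ reduces the energy norm of the error by the factor $\gamma$ in*
$$
O\big(N\log^3N+N\log^{3/2}N\,\log(2/\gamma)\big)
$$
*operations, including the construction of $B$.*

*Proof.* The damaged cubes are found in $O(N)$ operations by summing $\mathcal G$ over the dyadic tree. Each element interacts with $O(1)$ elements, and lies in the supports of $O(J)$ generators and $O(J)$ functions $g_{\ell j}$. The matrix of Lemma 4 is therefore assembled in $O(NJ^2)$ operations, and it is factored in $O(NJ^3)$.

Each iteration then costs $O(NJ)$. By Theorem 3, $O(J^{1/2}\log(2/\gamma))$ iterations suffice. ∎

## 7. Conclusions and Future Work

We have extended spectral equivalence, Schwarz theory and multilevel preconditioning to nonlocal problems with broken bonds. Table 7.1 collects the estimates. None of them depends on the shape of the cracks or on the smallest eigenvalue of the stiffness matrix.

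| | $d=2$ | $d=3$ |
|---|---|---|
| Small eigenvalues of $S_0^{-1}S$ | $\int(\delta+d_\Gamma)^{-1}\,d\mathcal G$ | $\int(\delta+d_\Gamma)^{-2}\,d\mathcal G$ |
| Coarse dimension for bounded $\kappa(P_{\rm ad})$ | $H^{-2}+AH^{-1}\log(H/\delta)$ | $H^{-3}+A/(\delta H)$ |
| $\kappa(BK)$ | $\log(1/\delta)$ | $\log(1/\delta)$ |
| Cost at fixed accuracy | $N\log^3N$ | $N\log^3N$ |

*Table 7.1. Upper bounds, up to constants, under the hypotheses of Theorems 1–4, respectively.*

Several questions remain open. We do not know whether the logarithm in the planar case of (5.2), or the one in Theorem 3, is necessary. Our proofs do not cover nonintegrable kernels or meshfree quadrature. We have not optimized the thresholds $\epsilon$ and $\tau_0$, and practical values will require numerical study. Finally, the results concern one linear system with the damage held fixed. Since the crack space changes only near newly damaged cubes, it is natural to ask how cheaply its factorization can be updated as a crack grows.

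## References

[1] B. Aksoylu, M. L. Parks, Variational theory and domain decomposition for nonlocal problems, Appl. Math. Comput. 217 (2011) 6498–6515.

[2] G. Capodaglio, M. D'Elia, M. Gunzburger, P. Bochev, M. Klar, C. Vollmann, A general framework for substructuring-based domain decomposition methods for models having nonlocal interactions, arXiv:2008.11780.

[3] X. Xu, C. Glusa, M. D'Elia, J. T. Foster, A FETI approach to domain decomposition for meshfree discretizations of nonlocal problems, arXiv:2105.07309.

[4] M. Klar, G. Capodaglio, M. D'Elia, C. Glusa, M. Gunzburger, C. Vollmann, A scalable domain decomposition method for FEM discretizations of nonlocal equations of integrable and fractional type, arXiv:2306.00094.

[5] M. Schuster, C. Vollmann, V. Schulz, Schwarz methods for nonlocal problems, arXiv:2405.01905.

[6] J. Lu, Y. Nie, H. Zhang, P. Zhang, A mesh- and horizon-robust preconditioner for finite element discretizations of volume-constrained nonlocal diffusion problems, arXiv:2609.24143.

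[7] S. A. Silling, E. Askari, A meshfree method based on the peridynamic model of solid mechanics, Comput. Struct. 83 (2005) 1526–1535.

[8] P. E. Farrell, C. Maurini, Linear and nonlinear solvers for variational phase-field models of brittle fracture, arXiv:1511.08463.

[9] K. Agathos, T. Dodwell, E. Chatzi, S. P. A. Bordas, An adapted deflated conjugate gradient solver for robust extended/generalised finite element solutions of large scale, 3D crack propagation problems, arXiv:2111.09294.

[10] J. Galvis, Y. Efendiev, Domain decomposition preconditioners for multiscale flows in high-contrast media, Multiscale Model. Simul. 8 (2010) 1461–1483.

[11] N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein, R. Scheichl, Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps, Numer. Math. 126 (2014) 741–770.

[12] R. Kyng, P. Zhang, Hardness results for structured linear systems, Proc. 58th IEEE Symposium on Foundations of Computer Science, 2017.

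[13] S. I. Daitch, D. A. Spielman, Support-graph preconditioners for 2-dimensional trusses, SIAM Workshop on Combinatorial Scientific Computing, 2007.

[14] R. Kyng, R. Peng, R. Schwieterman, P. Zhang, Incomplete nested dissection, arXiv:1805.09442.

[15] A. Chambolle, S. Conti, G. Francfort, Korn–Poincaré inequalities for functions with a small jump set, Indiana Univ. Math. J. 65 (2016) 1373–1399.

[16] A. Chambolle, S. Conti, F. Iurlano, Approximation of functions with small jump sets and existence of strong minimizers of Griffith's energy, J. Math. Pures Appl. 128 (2019) 119–139.

[17] F. Cagnetti, A. Chambolle, L. Scardia, Korn and Poincaré–Korn inequalities for functions with a small jump set, Math. Ann. 383 (2022) 1179–1216.

[18] J. H. Bramble, J. E. Pasciak, J. Xu, Parallel multilevel preconditioners, Math. Comp. 55 (1990) 1–22.

[19] R. J. Lipton, D. J. Rose, R. E. Tarjan, Generalized nested dissection, SIAM J. Numer. Anal. 16 (1979) 346–358.

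[20] A. Toselli, O. Widlund, Domain Decomposition Methods: Algorithms and Theory, Springer, 2005.

[21] Yu. A. Brudnyi, M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, Math. USSR Izv. 7 (1973) 345–356.

[22] M. Sh. Birman, M. Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, Math. USSR Sb. 2 (1967) 295–317.
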